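\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf A short proof of It\^o's formula for controlled superprocesses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the It\^o formula stated by S.~Li for controlled superprocesses with binary branching and bounded coefficients. It applies to every functional of a finite measure whose first linear derivative, together with its first two spatial derivatives, and whose second linear derivative are bounded and jointly continuous. We convolve the measure with a Gaussian density and then round it onto a finite grid. The resulting masses form a finite-dimensional semimartingale, to which the classical It\^o formula applies. Dominated convergence removes first the grid and then the Gaussian.

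Under corresponding smoothness assumptions, the same argument covers time-dependent functionals, measures on $\R^d$, and continuous measure-valued processes whose drift and noise are given by differential operators with bounded coefficients.
\end{abstract}

\bigskip
\noindent{\bf Keywords.} It\^o's formula, superprocesses, martingale measures, linear functional derivative, cylindrical functions

\section{Introduction}

In stochastic control, It\^o's formula is the step that converts the dynamic programming principle into a differential equation. When the state of the system is a measure, this step calls for a chain rule on a space of measures. For laws and conditional laws of semimartingales, such rules are provided by mean-field theory \cite{CD,GPW,GZ}.

The state of a branching population is a random finite measure, whose total mass fluctuates. For superprocesses, Dawson \cite{Daw} treated cylindrical functionals, that is, functions of finitely many integrals $\langle\psi_i,\mu\rangle$. Jacka and Tribe \cite{JT} and Mandler and Overbeck \cite{MO} treated general functionals with three derivatives in the measure. For controlled superprocesses and twice differentiable functionals, Ocello \cite[Proposition 4.2]{Oce} obtained the formula in the form of a martingale problem. The version with an explicit stochastic integral is the main theorem of Li \cite[Theorem 3.1]{Li}, and it is the subject of this paper.

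Two approaches have been taken to this formula. Ocello starts from cylindrical functionals and applies a density theorem based on the work of Martini \cite{Mar}. That theorem is proved in stages, which involve a spatial cut-off, a normalization of the mass away from zero, an approximation by empirical measures and an approximation by polynomials. Li cuts off in space, partitions time, expands to second order, and approximates the second derivative by symmetric polynomials. The error bounds in \cite[Section 3.2]{Li} treat $m\otimes m$ as a nonnegative measure when $m$ is an increment of the process. This fails for signed measures such as $m=\delta_0-\delta_1$, so that route needs a further argument.

Our proof needs none of these stages. Moving the mass of $\mu_t$ onto finitely many points makes the problem finite-dimensional at once. The obstacle is that the generator differentiates test functions twice, and these derivatives need not converge as the grid is refined. We therefore convolve with a Gaussian before rounding, and keep its width independent of the grid. While the grid is refined, the derivatives fall on the fixed Gaussian. Once the grid is gone, they fall on the functional, and the width can be sent to zero. Both limits are bounded and pointwise, so no rate of convergence or uniform approximation is required.

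Each of the two operations has been used before. The closest argument is that of Cox, K\"allblad, Larsson and Svaluto-Ferro \cite{CKLS}, who prove an It\^o formula by moving mass onto finitely many points with a partition of unity. Their processes have no spatial motion, so no spatial derivatives occur. Mou and Zhang \cite{MZ} use a grid to mollify functionals, and Cavallazzi \cite{Cav} convolves the measure argument in order to extend It\^o's formula. On the torus, convolution with a Fej\'er kernel smooths and reduces the dimension in one operation \cite{CeD,DJP}. Our contribution is the observation that convolution followed by rounding, with the limits taken in the order above, proves the formula for superprocesses directly.

Section \ref{sec2} fixes the setting and recalls the standard facts that we use. Section \ref{sec3} contains the theorem, its proof and some extensions. Section \ref{sec4} concludes.

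\section{Notations and Preliminaries}\label{sec2}

\subsection{Space of finite measures}

Let $M(\R)$ be the set of finite nonnegative Borel measures on $\R$, and put $\langle f,\mu\rangle=\int f\,d\mu$. It carries the weak topology: $\mu_n\to\mu$ when $\langle f,\mu_n\rangle\to\langle f,\mu\rangle$ for every bounded continuous $f$. We write $C_b^\infty(\R)$ for the smooth functions whose derivatives of every order $k\ge0$ are bounded. A sequence of functions \emph{converges boundedly} if it is uniformly bounded and converges at every point.

\subsection{Linear functional derivative}

A linear derivative of $F:M(\R)\to\R$ is a function $DF=\frac{\delta F}{\delta\mu}$ on $M(\R)\times\R$ such that
\begin{equation}\label{eq:lin}
F(\mu)-F(\lambda)=\int_0^1\!\int_\R DF\big(\lambda+\theta(\mu-\lambda),x\big)\,(\mu-\lambda)(dx)\,d\theta
\end{equation}
for all $\mu,\lambda\in M(\R)$. The linear derivative of $DF(\cdot,x)$ at $(\mu,y)$ is denoted by $D^2F(\mu,x,y)$.

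\begin{definition}\label{def:class}
A continuous function $F:M(\R)\to\R$ belongs to $C_b^{2,2}(M(\R))$ if
\[
DF,\qquad \partial_xDF,\qquad \partial_x^2DF,\qquad D^2F
\]
exist, are bounded, and are continuous for the product topology.
\end{definition}

\begin{remark}
The sense in which the spatial derivatives are continuous is left open in \cite{Li}, although their continuity in the measure is used there. We adopt the usual reading, joint continuity, as in \cite[Definition 2.5]{Mar}. We do not require $F$ to be bounded or $D^2F$ to have any spatial derivative.
\end{remark}

\subsection{Martingale measures}\label{sec:mm}

We work on a filtered probability space $(\Omega,\mathscr F,(\mathscr F_t)_{t\in[0,T]},\mathbb P)$ satisfying the usual conditions. A field $\phi_u(x)=\phi(\omega,u,x)$ is called predictable if it is measurable for the product of the predictable and Borel $\sigma$-algebras.

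Let $\M$ be a continuous orthogonal martingale measure with intensity $\lambda_u(dx)\,du$. As in \cite{Li}, martingale measures are taken to be finite, that is,
\begin{equation}\label{eq:finite}
E\int_0^T\lambda_u(\R)\,du<\infty .
\end{equation}
We use the following basic properties of the stochastic integral \cite{Wal,EKM}. For a bounded predictable field $\phi$, the process $N^\phi_t=\int_0^t\int_\R\phi_u(x)\M(dx,du)$ is a continuous square-integrable martingale, linear in $\phi$. If $\chi$ is another such field and $H$ is a bounded predictable process, then
\begin{equation}\label{eq:walsh}
[N^\phi,N^\chi]_t=\int_0^t\langle\phi_u\chi_u,\lambda_u\rangle\,du,
\qquad
\int_0^tH_u\,dN^\phi_u=N_t^{H\phi}.
\end{equation}

The only other result we need is the classical It\^o formula \cite[Theorem IV.3.3]{RY}. If a continuous semimartingale $X$ stays in an open set $O\subset\R^N$ and $h\in C^2(O)$, then
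\begin{equation}\label{eq:classical}
dh(X_u)=\sum_i\partial_ih(X_u)\,dX^i_u+\frac12\sum_{i,j}\partial_j\partial_ih(X_u)\,d[X^i,X^j]_u .
\end{equation}
The case of an open set reduces to that of $\R^N$ by stopping $X$ when it leaves a compact subset of $O$.

\subsection{Controlled superprocesses}

Let $A\subset\R$ be a compact set of actions. Let $b,\sigma,\gamma$ be bounded Borel functions on $\R\times M(\R)\times A$, with $\gamma\ge0$. The Lipschitz conditions imposed in \cite{Li} will play no role. Given a measure-valued process $\mu$ and an $A$-valued predictable field $\alpha$, write $b_u(x)=b(x,\mu_u,\alpha_u(x))$, define $\sigma_u$ and $\gamma_u$ likewise, and set
\[
L_uf(x)=b_u(x)f'(x)+\tfrac12\sigma_u(x)^2f''(x).
\]

\begin{definition}
An adapted c\`adl\`ag $M(\R)$-valued process $\mu$ is a \emph{controlled superprocess}, with control $\alpha$, if there is a martingale measure $\M$ as in Section \ref{sec:mm}, with intensity $\mu_u(dx)\,du$, such that
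\begin{equation}\label{eq:spde}
\langle f,\mu_t-\mu_s\rangle=\int_s^t\langle L_uf,\mu_u\rangle\,du+\int_s^t\!\int_\R\sqrt{\gamma_u(x)}\,f(x)\,\M(dx,du)
\end{equation}
almost surely, for every $f\in C_b^\infty(\R)$ and $0\le s<t\le T$.
\end{definition}

This is the equation considered in \cite[Section 2.4]{Li}. Its right-hand side is continuous in $t$, and countably many test functions separate measures. After discarding a null set, we may therefore assume that $\mu$ has continuous paths.

\section{It\^o's formula for measure-valued processes}\label{sec3}

\subsection{It\^o's formula for controlled superprocesses}

\begin{theorem}\label{thm:main}
Let $\mu$ be a controlled superprocess and let $F\in C_b^{2,2}(M(\R))$. For $0\le s<t\le T$, almost surely,
\begin{equation}\label{eq:main}
\begin{aligned}
F(\mu_t)-F(\mu_s)={}&\int_s^t\!\int_\R L_u\big[DF(\mu_u,\cdot)\big](x)\,\mu_u(dx)\,du\\
&+\frac12\int_s^t\!\int_\R\gamma_u(x)\,D^2F(\mu_u,x,x)\,\mu_u(dx)\,du\\
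&+\int_s^t\!\int_\R\sqrt{\gamma_u(x)}\,DF(\mu_u,x)\,\M(dx,du).
\end{aligned}
\end{equation}
\end{theorem}

Two elementary observations prepare the proof. The first restricts $F$ to measures on a finite set.

\begin{lemma}\label{lem:h}
Fix $a_1,\dots,a_N\in\R$ and put $m(z)=\sum_iz_i\delta_{a_i}$. Then $h=F\circ m$ is of class $C^2$ on $(0,\infty)^N$, and
\[
\partial_ih(z)=DF(m(z),a_i),\qquad \partial_j\partial_ih(z)=D^2F(m(z),a_i,a_j).
\]
\end{lemma}

\begin{proof}
Let $e_i$ be the $i$th unit vector. For small $r\ne0$, \eqref{eq:lin} gives
\[
\frac{h(z+re_i)-h(z)}{r}=\int_0^1DF\big(m(z+\theta re_i),a_i\big)\,d\theta .
\]
As $m$ and $DF$ are continuous, the right-hand side tends to $DF(m(z),a_i)$ when $r\to0$, and this limit is continuous in $z$. Repeat the argument with $DF(\cdot,a_i)$ in place of $F$.
\end{proof}

The second concerns the right-hand side of \eqref{eq:main}. Fix $s<t$. For bounded predictable fields $U,V$ such that $U$ has two bounded derivatives in $x$, put
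\[
I(U,V)=\int_s^t\big\langle L_uU_u+\tfrac12\gamma_uV_u,\,\mu_u\big\rangle\,du+\int_s^t\!\int_\R\sqrt{\gamma_u(x)}\,U_u(x)\,\M(dx,du).
\]

\begin{lemma}\label{lem:I}
If $\partial_x^kU^n\to\partial_x^kU$ for $k=0,1,2$ and $V^n\to V$, all boundedly in $(\omega,u,x)$, then $I(U^n,V^n)\to I(U,V)$ in $L^1(\mathbb P)$.
\end{lemma}

\begin{proof}
The measure $Q=\mathbb P(d\omega)\,du\,\mu_u(\omega,dx)$ is finite by \eqref{eq:finite}. By dominated convergence, the first integrand converges in $L^1(Q)$ and the second in $L^2(Q)$. Hence the first integral converges in $L^1(\mathbb P)$ and, by \eqref{eq:walsh}, the second converges in $L^2(\mathbb P)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $p$ be the standard Gaussian density, and let $p_\e(y)=\e^{-1}p(y/\e)$ for $\e>0$. Define the rounding map $\pi_n(y)=\lfloor ny\rfloor/n$ for $y\in[-n,n)$, and $\pi_n(y)=0$ otherwise. It takes finitely many values, each on a set of positive Lebesgue measure, and $\pi_n(y)\to y$ for every $y$. Set
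\[
\nu^\e_u=(\mu_u+\e\delta_0)*p_\e,\qquad \nu^{\e,n}_u=\nu^\e_u\circ\pi_n^{-1}.
\]
The extra mass $\e\delta_0$ serves only to keep all the weights of $\nu_u^{\e,n}$ strictly positive.

\medskip
\noindent\emph{Step 1: the formula on the grid.}
Fix $\e$ and $n$. Let $a_1,\dots,a_N$ be the values of $\pi_n$, and put
\[
\psi_i(x)=\int_{\{\pi_n=a_i\}}p_\e(y-x)\,dy,\qquad X^i_u=\langle\psi_i,\mu_u\rangle+\e\psi_i(0),
\]
so that $\nu_u^{\e,n}=\sum_iX^i_u\delta_{a_i}$. Each $\psi_i$ is strictly positive, and it belongs to $C_b^\infty(\R)$ because all derivatives of $p_\e$ are integrable. By \eqref{eq:spde} and \eqref{eq:walsh}, $X$ is a continuous semimartingale in $(0,\infty)^N$ with
\begin{gather*}
dX^i_u=\langle L_u\psi_i,\mu_u\rangle\,du+\int_\R\sqrt{\gamma_u(x)}\,\psi_i(x)\,\M(dx,du),\\
d[X^i,X^j]_u=\langle\gamma_u\psi_i\psi_j,\mu_u\rangle\,du .
\end{gather*}
Apply \eqref{eq:classical} to the function $h$ of Lemma \ref{lem:h}, and move the finite sums inside the integrals. This gives
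\begin{equation}\label{eq:grid}
F(\nu_t^{\e,n})-F(\nu_s^{\e,n})=I(U^{\e,n},V^{\e,n}),
\end{equation}
where
\begin{align*}
U_u^{\e,n}(x)&=\sum_iDF(\nu_u^{\e,n},a_i)\,\psi_i(x)\\
&=\int_\R DF\big(\nu_u^{\e,n},\pi_n(y)\big)\,p_\e(y-x)\,dy,\\
V_u^{\e,n}(x)&=\sum_{i,j}D^2F(\nu_u^{\e,n},a_i,a_j)\,\psi_i(x)\psi_j(x)\\
&=\int_{\R^2}D^2F\big(\nu_u^{\e,n},\pi_n(y),\pi_n(z)\big)\,p_\e(y-x)\,p_\e(z-x)\,dy\,dz .
\end{align*}
These fields are predictable, and so are their pointwise limits below.

\medskip
\noindent\emph{Step 2: removing the grid.}
Keep $\e$ fixed and let $n\to\infty$. For bounded continuous $f$ we have $\langle f\circ\pi_n,\nu_u^\e\rangle\to\langle f,\nu_u^\e\rangle$, so $\nu_u^{\e,n}\to\nu_u^\e$ for every $(\omega,u)$. Define $U^\e$ and $V^\e$ by the two integrals above, with $\nu_u^{\e,n}$ replaced by $\nu_u^\e$ and $\pi_n$ by the identity. Differentiating the Gaussian factor, we get
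\[
\partial_x^kU_u^{\e,n}(x)=(-1)^k\int_\R DF\big(\nu_u^{\e,n},\pi_n(y)\big)\,p_\e^{(k)}(y-x)\,dy,\qquad k=0,1,2,
\]
and likewise for $U^\e$. Since $DF$ is bounded and continuous and $p_\e^{(k)}$ is integrable, $\partial_x^kU^{\e,n}\to\partial_x^kU^\e$ boundedly. Since $D^2F$ is bounded and continuous, $V^{\e,n}\to V^\e$ boundedly. By Lemma \ref{lem:I} and the continuity of $F$, \eqref{eq:grid} becomes
\begin{equation}\label{eq:smooth}
F(\nu_t^\e)-F(\nu_s^\e)=I(U^\e,V^\e).
\end{equation}

\medskip
\noindent\emph{Step 3: removing the Gaussian.}
Now change variables before differentiating, so that the derivatives fall on $DF$:
\begin{align*}
\partial_x^kU_u^\e(x)&=\int_\R\partial_x^kDF(\nu_u^\e,x+\e y)\,p(y)\,dy,\qquad k=0,1,2,\\
V_u^\e(x)&=\int_{\R^2}D^2F(\nu_u^\e,x+\e y,x+\e z)\,p(y)\,p(z)\,dy\,dz .
\end{align*}
Let $\e\to0$ along a sequence. Then $\nu_u^\e\to\mu_u$ for every $(\omega,u)$. By Definition \ref{def:class}, the displayed fields converge boundedly to $\partial_x^kDF(\mu_u,x)$ and $D^2F(\mu_u,x,x)$. By Lemma \ref{lem:I} and the continuity of $F$, \eqref{eq:smooth} becomes \eqref{eq:main}. \qed

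\subsection{Some corollaries}

The extensions discussed in \cite[Section 3.3]{Li} follow from the same three steps. We begin with more general dynamics.

\begin{assumption}\label{ass}
The process $\mu$ is continuous, adapted and $M(\R)$-valued, and $\M$ is as in Section \ref{sec:mm}, with intensity $\lambda_u(dx)\,du$. The operators
\[
\mathcal A_u=\sum_{j=0}^k\eta^j_u(x)\,\partial_x^j,\qquad \mathcal B_u=\sum_{j=0}^l\beta^j_u(x)\,\partial_x^j
\]
have bounded predictable coefficients. For every $f\in C_b^\infty(\R)$ and $s<t$,
\[
\langle f,\mu_t-\mu_s\rangle=\int_s^t\langle\mathcal A_uf,\mu_u\rangle\,du+\int_s^t\!\int_\R\mathcal B_uf(x)\,\M(dx,du).
\]
\end{assumption}

For a function $W$ of two real variables, write
\[
\Gamma_uW(x)=\sum_{i,j=0}^l\beta^i_u(x)\,\beta^j_u(x)\,(\partial_1^i\partial_2^jW)(x,x).
\]

\begin{corollary}\label{cor:general}
Let Assumption \ref{ass} hold and let $F$ be continuous. Suppose that $\partial_x^jDF$ for $0\le j\le\max(k,l)$, and $\partial_x^i\partial_y^jD^2F$ for $0\le i,j\le l$, are bounded and jointly continuous. Then
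\begin{align*}
F(\mu_t)-F(\mu_s)={}&\int_s^t\big\langle\mathcal A_uDF(\mu_u,\cdot),\mu_u\big\rangle\,du
+\frac12\int_s^t\big\langle\Gamma_uD^2F(\mu_u,\cdot,\cdot),\lambda_u\big\rangle\,du\\
&+\int_s^t\!\int_\R\mathcal B_u\big[DF(\mu_u,\cdot)\big](x)\,\M(dx,du).
\end{align*}
\end{corollary}

\begin{proof}
In Step 1 we now have $d[X^i,X^j]_u=\langle(\mathcal B_u\psi_i)(\mathcal B_u\psi_j),\lambda_u\rangle\,du$. This yields the stated identity with $F(\nu^{\e,n}_t)-F(\nu^{\e,n}_s)$ on the left, and with $DF(\mu_u,\cdot)$ and $D^2F(\mu_u,\cdot,\cdot)$ replaced on the right by $U^{\e,n}_u$ and
\[
W_u^{\e,n}(x,x')=\int_{\R^2}D^2F\big(\nu_u^{\e,n},\pi_n(y),\pi_n(z)\big)\,p_\e(y-x)\,p_\e(z-x')\,dy\,dz .
\]
Every spatial derivative that occurs converges boundedly in both limits: differentiate the Gaussian factors as $n\to\infty$, and $DF$ and $D^2F$ as $\e\to0$. The first integral then converges pathwise, because $\sup_u\mu_u(\R)<\infty$. The other two converge as in Lemma \ref{lem:I}, with $\lambda$ in place of $\mu$.
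\end{proof}

\begin{corollary}
\begin{enumerate}
\item[(i)] Theorem \ref{thm:main} and Corollary \ref{cor:general} hold on $M(\R^d)$, with spatial derivatives indexed by multi-indices and with $L_uf=b_u\cdot\nabla f+\frac12\operatorname{tr}(\sigma_u\sigma_u^\top\nabla^2f)$.
\item[(ii)] Let $F$ also depend on $t\in[0,T]$. Suppose that the boundedness and joint continuity hypotheses hold with $t$ among the variables, and that $\partial_tF$ is bounded and jointly continuous. Then these formulas remain valid after adding $\int_s^t\partial_tF(u,\mu_u)\,du$ to the right-hand side.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take for $p$ the standard Gaussian density on $\R^d$ and apply $\pi_n$ to each coordinate. Nothing else changes. For (ii), the function $h(t,z)=F(t,m(z))$ is of class $C^{1,2}$. The time-dependent form of \eqref{eq:classical} adds $\int_s^t\partial_tF(u,\nu_u^{\e,n})\,du$ in Step 1, and this term passes through both limits by dominated convergence.
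\end{proof}

\section{Conclusion}\label{sec4}

For functionals in $C_b^{2,2}(M(\R))$, It\^o's formula for controlled superprocesses follows from one application of the classical formula and two passages to the limit. The process is used only through its equation against fixed smooth test functions. For this reason the proof needs no regularity of the coefficients or of the control beyond measurability and the boundedness of $b$, $\sigma$ and $\gamma$.

\end{document}
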